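# Erasure of spread spectrum watermarks and Lee–Yang zeros of the image prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The image prior that helps a blind decoder to read a watermark is also available to an attacker. We ask how much of a binary image an attacker without the key can keep while erasing a spread spectrum watermark. We use the model of Kawamura, Hayashi, Uezu and Okada, with any positive noise level and a diverging number of message bits. Erasure means that an output of $N$ pixels carries $o(N)$ information about the watermark. A blank output erases the watermark, and its overlap with the original image is the spontaneous magnetization $m$. Against an informed decoder no attack does better, in either the infinite range model or the 2D Ising model.

For a blind decoder and the infinite range model, we determine the optimal overlap over all attacks. Up to and including the Curie point it is an explicit positive constant, which tends to $0.3708$ for weak noise and is attained by a parity image. Beyond the Curie point it equals $m$, so the optimum is discontinuous.

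The 2D Ising model behaves differently. In its plus state, at every coupling $\alpha>0$, no local attack with a fixed window can erase the watermark with overlap above $m$. The proof rests on two refinements of the Lee–Yang theorem. For $\alpha\ge1$, even an arbitrary erasing attack exceeds $m$ by at most $\exp(-e^{8\alpha}/20)$.

## I. Introduction

A digital watermark is useful only if it is difficult to remove without ruining the content. In spread spectrum watermarking [1], message bits are multiplied by secret codes and added to an image. Decoding is then a multiuser detection problem, to which statistical mechanics applies [2]. Kawamura *et al.* [3] treated the blind case, in which the decoder lacks the original image, by estimating the messages and the image together. They found that blind and informed decoders perform similarly at small embedding rates or weak noise. They also found that the infinite range model and the 2D Ising model serve about equally well as image priors. The stability of their replica solution was studied in [4]. In both papers the attack is additive Gaussian noise.

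An attacker, however, can also perform image restoration. Games between embedder and attacker have been formulated in information theory [5]. Zhao *et al.* [6] proved that adding noise and regenerating the image removes a watermark if the noise amplitude per coordinate is large relative to the Euclidean norm of the watermark. In the model of [3] that norm is of order $\sqrt N$, so their guarantee does not apply at a fixed noise level. Zhang *et al.* [7] remove watermarks with the help of quality and perturbation oracles. These results do not give the largest fidelity compatible with erasure for the priors of [3].

In this paper, we study that largest fidelity. The closest earlier work concerns perfect privacy, where one releases a function of the data that is independent of a secret. For finite alphabets, this is possible exactly when a conditional expectation operator has a kernel [8]. The best release is given by a linear program, and no useful release exists for a correlated Gaussian pair [9]. For location families, bounded functions in the kernel correspond to real zeros of a characteristic function, by Wiener's Tauberian theorem [10]. We use these ideas. The new point is that the characteristic function of an Ising image is a partition function in an imaginary field. Erasure is therefore governed by Lee–Yang zeros [11], and it is sensitive to the phase transition of the image.

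Neither similarity observed in [3] carries over to erasure. In the disordered phase of the infinite range model, an attacker can keep part of the picture against a blind decoder but not against an informed one. The optimal attack there acts pixel by pixel. In the 2D Ising model, at any positive coupling, no erasing local attack with a fixed window does better than a blank image.

Section II defines the model. Section III solves the informed case for both priors and the blind case for the infinite range model. Section IV treats the blind case for the 2D Ising model, and Section V concludes. The appendices contain the Lee–Yang argument and the contour estimates.

## II. Watermark erasure model

### A. Embedding and attack

The messages $s_i$ and the spreading codes $\xi_i^\mu$, for $1\le i\le K$ and $1\le\mu\le N$, are independent uniform signs. The original image $f\in\{\pm1\}^N$ is independent of them. As in [3], the watermark and the tampered image are

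$$w_\mu=\frac1{\sqrt K}\sum_{i=1}^K\xi_i^\mu s_i,\qquad r_\mu=f_\mu+w_\mu+\sigma z_\mu, \tag{1}$$

where the $z_\mu$ are independent standard Gaussian variables. The $w_\mu$ are independent and identically distributed. We fix $\sigma>0$ and let $N,K\to\infty$, for example with a fixed embedding rate $\beta=K/N$. Positive noise excludes an arithmetic artifact: if $\sigma=0$ and $K$ is not a square, then $r$ determines $f$.

An *attack* is a randomized map, which may depend on $N$, from $r$ to a binary image $y\in\{\pm1\}^N$. The attacker knows the model but not $\xi$ or $s$, and has unlimited computing power. Fidelity is measured by the overlap

$$d_R=\frac1N\sum_\mu f_\mu y_\mu ,$$

which corresponds to the pixel error rate $(1-d_R)/2$.

### B. Image models

The infinite range model with smoothness $\alpha\ge0$ is

$$P(f)\propto\exp\Big[\frac\alpha N\sum_{\mu<\nu}f_\mu f_\nu\Big]. \tag{2}$$

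Its magnetization $m$ is the largest solution of $m=\tanh\alpha m$, and $m>0$ exactly when $\alpha>1$. By the Hubbard–Stratonovich transformation, there is a random field $\eta$ given which the pixels are independent with mean $\tanh\eta$. Its density is proportional to $\exp[-N(\eta^2/2\alpha-\log\cosh\eta)]$, with $\eta=0$ if $\alpha=0$. Laplace's method gives

$$|\tanh\eta|\to m,\qquad |\bar f|\to m\quad\text{in probability},\qquad \bar f=N^{-1}\textstyle\sum_\mu f_\mu. \tag{3}$$

In the 2D Ising model, the weight is $\exp[\alpha\sum_{\langle\mu,\nu\rangle}f_\mu f_\nu]$. The image is a square of $N$ pixels cut from a sample of the plus state $\langle\cdot\rangle$ on $\mathbb Z^2$, and $m=\langle f_0\rangle$. We use the following standard facts [12, 13].

- We have $m>0$ exactly when $\alpha>\alpha_c=\frac12\log(1+\sqrt2)$. If $m=0$, the state is invariant under $f\mapsto-f$.
- Covariances of local functions vanish at large distance, and $\langle f_0f_x\rangle>0$ for $\alpha>0$.
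- For every boundary condition, the magnetization at the center of a square is at most, in absolute value, that for the plus boundary condition. The latter tends to $m$ as the square grows.

### C. Informed and blind cases

The evidence available to a blind owner is the mutual information $I(y;\xi,s)=I(y;w)$. This is the relative entropy between the true law of the output and the watermark and the law in which they are unrelated. An informed owner has the evidence $I(y;w\mid f)=I(y,f;w)$, which is at least as large.

We say that an attack *erases* the watermark if the relevant evidence is $o(N)$. For fixed $\beta$, erasure forces the message bit error rate of every decoder to $1/2$. In the blind case, for instance, this follows from $\sum_iI(s_i;y,\xi)\le I(y;w)=o(K)$.

Let $D_{\rm B}(\alpha)$ and $D_{\rm I}(\alpha)$ be the suprema of $\limsup\mathbb E\,d_R$ over erasing attacks in the blind and informed cases. The blank image $y_\mu=\operatorname{sgn}\sum_\nu r_\nu$ carries at most one bit, and its mean overlap tends to $m$. Hence

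$$m\le D_{\rm I}\le D_{\rm B}. \tag{4}$$

The question is when an attack can do better than a blank image.

## III. Theoretical evaluation

### A. Local consequences of erasure

Put $G_\mu(r)=\mathbb E[y_\mu\mid r]$ and $H_\mu(u)=\mathbb E\,G_\mu(u+\sigma z)$. Then $\mathbb E[y_\mu\mid f,w]=H_\mu(f+w)$. Since $|G_\mu|\le1$, every partial derivative of $H_\mu$ has a bound that depends only on its order and on $\sigma$.

Let $A$ be a fixed finite set of offsets and $A_\mu=\mu+A$. In the infinite range model we only use $A_\mu=\{\mu\}$. Sums over $\mu$ omit the $o(N)$ pixels for which $A_\mu$ leaves the image.

**Lemma 1.** (a) *Let $T$ be a random variable with $I(T;w)=o(N)$. Then $\sum_\mu I(T;w_{A_\mu})=o(N)$. If $|b_\mu|\le1$ and $\psi$ is a fixed continuous function of at most exponential growth, then*

$$\sum_\mu\big|\operatorname{Cov}\big(b_\mu(T),\psi(w_{A_\mu})\big)\big|=o(N).$$

(b) *Fix $a\in\mathbb R^A$, regarded as a shift supported on $A_\mu$, and put $\psi_a(u)=e^{a\cdot u-|a|^2/2}$. Then $\mathbb E\psi_a(w_{A_\mu})\to1$. Uniformly in $\mu$, $f$ and the attack,*

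$$\mathbb E_wH_\mu(f+w+a)=\mathbb E_w\big[H_\mu(f+w)\,\psi_a(w_{A_\mu})\big]+o(1).$$

*Proof.* (a) Order the pixels. The chain rule and the independence of the $w_\nu$ give

$$I(T;w_{A_\mu})\le\sum_{\nu\in A_\mu}I(T;w_\nu\mid w_{<\nu}).$$

The sum over $\mu$ is therefore at most $|A|\,I(T;w)$. For bounded $\psi$, Pinsker's inequality bounds each covariance by $\|\psi\|_\infty\sqrt{2I(T;w_{A_\mu})}$, and the Cauchy–Schwarz inequality gives the claim. The general case follows by truncation, since $\mathbb Ee^{tw_\nu}\le e^{t^2/2}$.

(b) Both statements are exact if $w_{A_\mu}$ is replaced by a standard Gaussian vector $W$. By the central limit theorem we can couple the two vectors so that $w_{A_\mu}\to W$ almost surely. The exponential moment bound gives $w_{A_\mu}\to W$ and $\psi_a(w_{A_\mu})\to\psi_a(W)$ in $L^2$. Since the $H_\mu$ are uniformly bounded and uniformly Lipschitz in these coordinates, the replacement costs $o(1)$. ∎

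### B. Informed case

**Theorem 1.** *For both image models, every $\alpha\ge0$ and every $\sigma>0$, we have $D_{\rm I}(\alpha)=m$.*

*Proof.* Let $0\in A$, and let $f^{(\mu)}$ be $f$ with its entries on $A_\mu$ set to zero. Lemma 1(b), applied to each of the finitely many values $a=-f_{A_\mu}$, gives

$$\mathbb E\big[f_\mu H_\mu(f^{(\mu)}+w)\big]=\sum_a\mathbb E\big[f_\mu y_\mu\mathbf 1\{f_{A_\mu}=-a\}\,\psi_a(w_{A_\mu})\big]+o(1).$$

By Lemma 1(a) with $T=(y,f)$, the average of the right side over $\mu$ is $\mathbb E\,d_R+o(1)$. The left side is at most $\mathbb E\big|\mathbb E[f_\mu\mid f^{(\mu)}]\big|$.

In the infinite range model this bound tends to $\tanh\alpha m=m$, by (3). In the 2D Ising model it is at most the central magnetization of a square $A$ with plus boundary condition, which tends to $m$ as $A$ grows. The lower bound is (4). ∎

### C. Blind case for the infinite range model

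Put $v=1+\sigma^2$, and let $\phi_v$ be the centered Gaussian density of variance $v$. By the method of images,

$$\Theta(u)=\sum_{k\in\mathbb Z}(-1)^k\phi_v(u+2k),\qquad -1<u<1,$$

is the density at time $v$ of Brownian motion started at $0$ and killed at $\pm1$. In particular it is positive. Its mass is

$$\kappa=\int_{-1}^1\Theta(u)\,du=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}\exp\Big[-\frac{(2j+1)^2\pi^2(1+\sigma^2)}8\Big]. \tag{5}$$

As $\sigma\to0$, $\kappa$ tends to approximately $0.3708$.

**Theorem 2.** *For the infinite range model and every $\sigma>0$,*

$$D_{\rm B}(\alpha)=\begin{cases}\kappa,&0\le\alpha\le1,\\ m,&\alpha>1.\end{cases}$$

*For $\alpha\le1$ the optimum is attained by $y_\mu=\operatorname{sgn}\sin(\pi r_\mu/2)$.*

The optimal output is a parity image, since $y_\mu=(-1)^{\lfloor r_\mu/2\rfloor}$.

*Proof.* We first evaluate this attack. Since $f_\mu=\pm1$,

$$y_\mu=f_\mu\operatorname{sgn}\cos\frac{\pi(w_\mu+\sigma z_\mu)}2 .$$

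The central limit theorem gives $\mathbb E\,d_R\to\int\phi_v(u)\operatorname{sgn}\cos(\pi u/2)\,du=\kappa$. Given $w$ and $z$, the map $f\mapsto y$ is a bijection. Writing $S$ for Shannon entropy, we obtain

$$I(y;w)\le N\log2-S(y\mid w,z)=N\log2-S(f). \tag{6}$$

Let $\mathcal E$ be the exponent in (2). The right side of (6) is $\mathbb E\,\mathcal E-\log\mathbb E_0e^{\mathcal E}$, where $\mathbb E_0$ is the uniform average. Since $\mathbb E_0\mathcal E=0$, Jensen's inequality bounds this by $\mathbb E\,\mathcal E\le\frac12\alpha N\,\mathbb E\bar f^2$. For $\alpha\le1$ this is $o(N)$, by (3). Together with (4), this proves the lower bounds.

Next, consider any erasing attack, and pass to a subsequence on which $\mathbb E\,d_R$ converges to its upper limit. Let $\tau=\operatorname{sgn}\eta$, with $\operatorname{sgn}0=1$. Then $I(y,\tau;w)\le I(y;w)+\log2=o(N)$. Define

$$g_N(u)=\frac1N\sum_\mu\mathbb E\big[\tau\,G_\mu(r_1,\dots,r_{\mu-1},\tau u,r_{\mu+1},\dots,r_N)\big].$$

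Along a further subsequence, $g_N$ converges weak-* in $L^\infty(\mathbb R)$ to a function $g$ with $|g|\le1$. Its convolution with $\phi_{\sigma^2}$ then converges locally uniformly to $h=\phi_{\sigma^2}*g$.

Condition on $\eta$ and on all $r_\nu$ with $\nu\ne\mu$. The variables $\tau f_\mu$, $\tau w_\mu$ and $\tau z_\mu$ are then independent. The first has mean $|\tanh\eta|$, and the other two have the laws of $w_\mu$ and $z_\mu$. Let $f_*$ be a sign of mean $m$, and let $W$ be an independent standard Gaussian variable. By (3) and the central limit theorem, every bounded continuous $\psi$ satisfies

$$\frac1N\sum_\mu\mathbb E\big[\tau y_\mu\,\psi(\tau f_\mu,\tau w_\mu)\big]\to\mathbb E\big[h(f_*+W)\,\psi(f_*,W)\big]. \tag{7}$$

In particular $\mathbb E\,d_R\to\mathbb E[f_*h(f_*+W)]$.

Now let $\psi$ depend only on its second argument. Lemma 1(a) with $T=(y,\tau)$, applied to $\psi(\pm\,\cdot)$, gives $\operatorname{Cov}(h(f_*+W),\psi(W))=0$. Thus the continuous function $u\mapsto\mathbb E\,h(f_*+u)$ is a constant $c$, with $|c|\le1$. Gaussian convolution is injective on $L^\infty$, so

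$$\frac{1+m}2\,g(u+1)+\frac{1-m}2\,g(u-1)=c\quad\text{for almost every }u. \tag{8}$$

If $m>0$, then (8) gives $(1+m)\|g-c\|_\infty\le(1-m)\|g-c\|_\infty$. Hence $g=c$, and the limiting overlap is $cm\le m$.

If $m=0$, put $k(u)=[g(u+1)-g(u-1)]/2$. Then $|k|\le1$, and (8) gives $k(u+2)=-k(u)$. The limiting overlap is

$$\int k(u)\phi_v(u)\,du=\int_{-1}^1k(u)\Theta(u)\,du\le\kappa .\qquad∎$$

Since $m\to0$ as $\alpha\downarrow1$, the optimum falls from $\kappa$ to zero at the Curie point and then rises again.

## IV. 2D Ising model

### A. Zeros of the characteristic function

Equation (8) has a nonconstant bounded solution because $\mathbb Ee^{i\theta f_*}=\cos\theta+im\sin\theta$ has a real zero when $m=0$. In two dimensions an attacker can combine neighboring pixels. We therefore need the characteristic function of a window,

$$\chi_A(\theta)=\big\langle e^{i\theta\cdot f_A}\big\rangle,\qquad\theta\in\mathbb R^A,$$

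where $A$ is now a square centered at the origin.

**Proposition 1.** (a) *The function $\chi_A$ has a real zero if and only if $\alpha\le\alpha_c$.*

(b) *Let $0<\alpha\le\alpha_c$. There is $R=R(A,\alpha)$ with the following property. If $|x|\ge R$ and $\theta,\theta'$ are real zeros of $\chi_A$, then*

$$\big\langle e^{i\theta\cdot f_A}\,e^{i\theta'\cdot f_{A+x}}\big\rangle\ne0 .$$

The proof is in Appendix A. The Lee–Yang theorem excludes zeros when all fields have positive real part. Part (a) says that spontaneous magnetization removes them from purely imaginary fields as well. Part (b) says that two distant zeros never combine into a joint zero. The tools are classical [11, 14, 15], but we have not found these two statements in the literature.

### B. Local attacks

We call an attack *local* if there is a square $A$, independent of $N$, with the following two properties.

1. $G_\mu(r)$ depends only on the entries of $r$ in $A_\mu$.
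2. Given $r$, the outputs $y_\mu$ and $y_\nu$ are independent whenever $A_\mu\cap A_\nu=\emptyset$.

The rule may be nonlinear and random, and it may vary with $\mu$ and $N$. Examples are the parity attack, median filters, blockwise processing, convolutional networks with a bounded receptive field, and a fixed number of checkerboard sweeps of a Gibbs sampler started from $\operatorname{sgn}r$.

**Theorem 3.** *Consider the plus state of the 2D Ising model with $\alpha>0$, and let $\sigma>0$. Every local attack with $I(y;w)=o(N)$ satisfies $\limsup\mathbb E\,d_R\le m$. For $\alpha>\alpha_c$, property 2 is not needed.*

The constant output $y_\mu=1$ attains the bound. At $\alpha=0$ the statement fails, by Theorem 2.

*Proof.* Suppose the conclusion is false. Along a subsequence there are $\delta>0$ and a set $M_N$ of at least $\delta N$ pixels such that, for $\mu\in M_N$, the window $A_\mu$ lies in the image and $\mathbb E[f_\mu y_\mu]\ge m+\delta$.

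Fix a horizontal lattice vector $x_1$ longer than the side of $A$. If $\alpha\le\alpha_c$, take it longer than $R$ as well. The sets $M_N-jx_1$, for $0\le j\le\lceil2/\delta\rceil$, have total size at least $2N$, while their union has size at most $N+o(N)$. Two of them therefore share order $N$ pixels. Along a further subsequence there is thus a fixed positive multiple $x$ of $x_1$ such that order $N$ pixels satisfy $\mu,\mu+x\in M_N$. By Lemma 1(a), we can choose one such pixel $\mu=\mu_N$ with

$$I\big(y;\,w_{A_\mu\cup A_{\mu+x}}\big)\to0. \tag{9}$$

Regard $H_\mu$ and $H_{\mu+x}$ as functions on $\mathbb R^A$. By the Arzelà–Ascoli theorem we may assume that they converge locally uniformly to smooth functions $H$ and $H'$ with bounded derivatives. For a standard Gaussian vector $W$ we have $\mathbb E[f_0H(f_A+W)]\ge m+\delta$. Since $|H|\le1$, the function $H$ is not constant. The same holds for $H'$.

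By property 2 and the independence of the noise in disjoint windows, $\mathbb E[y_\mu y_{\mu+x}\mid f,w]=H_\mu H_{\mu+x}$. By (9) and Pinsker's inequality, each of $y_\mu$, $y_{\mu+x}$ and $y_\mu y_{\mu+x}$ has vanishing covariance with every bounded continuous function of the watermark in the two windows. The Gaussian limit has full support, so the three functions

$$\langle H(u+f_A)\rangle,\qquad\langle H'(u'+f_A)\rangle,\qquad\langle H(u+f_A)\,H'(u'+f_{A+x})\rangle \tag{10}$$

are constant in $u,u'\in\mathbb R^A$.

Choose first partial derivatives $J$ of $H$ and $J'$ of $H'$ that do not vanish identically. Differentiate (10) and take Fourier transforms in the sense of tempered distributions. This gives

$$\chi_A\widehat J=0,\qquad\chi_A\widehat{J'}=0,\qquad\big\langle e^{i\theta\cdot f_A}e^{i\theta'\cdot f_{A+x}}\big\rangle\,\big(\widehat J\otimes\widehat{J'}\big)=0. \tag{11}$$

Choose $\theta\in\operatorname{supp}\widehat J$ and $\theta'\in\operatorname{supp}\widehat{J'}$. A smooth function that annihilates a distribution vanishes on its support, so $\chi_A(\theta)=\chi_A(\theta')=0$. For $\alpha>\alpha_c$ this contradicts Proposition 1(a), and this step does not use property 2.

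For $\alpha\le\alpha_c$, the point $(\theta,\theta')$ lies in the support of $\widehat J\otimes\widehat{J'}$. The third equation of (11) then contradicts Proposition 1(b). ∎

### C. Arbitrary attacks

For smooth images we can remove the locality assumption at a very small cost. The next theorem covers the couplings $\alpha=1.5$ and $\alpha=10$ considered in [3].

**Theorem 4.** *For the plus state of the 2D Ising model with $\alpha\ge1$, and every $\sigma>0$,*

$$m\le D_{\rm B}(\alpha)\le m+\exp(-e^{8\alpha}/20).$$

At $\alpha=1$ the last term is below $10^{-64}$, whereas $1-m\approx7\times10^{-4}$.

*Proof.* Put $\lambda=e^{-2\alpha}$. For a finite connected set $C$, let $\partial C$ be the set of edges leaving it. Let $\Omega_C$ be the event that $C$ is a connected component of the minus pixels. Appendix B constructs a finite family $\mathcal C$ of connected sets containing the origin such that

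$$\sum_{C\in\mathcal C}\lambda^{|\partial C|}\le\frac12,\qquad p:=P\big(f_0=-1,\ \text{no }\Omega_C\text{ with }C\in\mathcal C\text{ occurs}\big)\le\frac14e^{-e^{8\alpha}/20}. \tag{12}$$

Let $b_\mu=(1-H_\mu)/2\ge0$, so that $b_\mu(f+w)=P(y_\mu=-1\mid f,w)$. On $\Omega_{\mu+C}$, flipping the pixels of $\mu+C$ is an injection that multiplies the Gibbs weight by $\lambda^{-|\partial C|}$. Hence

$$P(y_\mu=-1,\ \Omega_{\mu+C})\le\lambda^{|\partial C|}\,\mathbb E\,b_\mu\big(f+w-2\cdot\mathbf 1_{\mu+C}\big).$$

Put $q=N^{-1}\sum_\mu P(y_\mu=-1)$. For an erasing attack, Lemma 1(b) followed by Lemma 1(a) with $T=y$ shows that the average over $\mu$ of the last expectation is $q+o(1)$. Summing over $C\in\mathcal C$ gives

$$\frac1N\sum_\mu P(y_\mu=f_\mu=-1)\le\frac q2+p+o(1).$$

Therefore

$$\mathbb E\,d_R=m-2q+\frac4N\sum_\mu P(y_\mu=f_\mu=-1)\le m+4p+o(1).\qquad∎$$

## V. Conclusion

We studied how much of an image survives the erasure of a spread spectrum watermark. Against an informed decoder, a blank image is optimal for both priors. Against a blind decoder, the infinite range model has a discontinuous transition at $\alpha=1$. A parity image is optimal up to that point, and a blank image is optimal beyond it.

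In the plus state of the 2D Ising model, a blank image is optimal among local attacks for every $\alpha>0$. The reason depends on the phase. In the ordered phase a window has no real zero that the attacker could use. In the disordered and critical cases such zeros exist, but two distant windows cannot use them together.

These results concern a vanishing rate of evidence. The evidence left by a more faithful attack can still be small: by (6), the parity attack leaves at most the entropy deficit of the image, for any prior. We have not determined $D_{\rm B}$ for nonlocal attacks on the 2D Ising model with $0<\alpha<1$. We also do not know whether the gap in Theorem 4 is zero.

## Appendix A: Proof of Proposition 1

If $m=0$, the vector with $\theta_0=\pi/2$ and all other entries zero gives $\chi_A(\theta)=i\langle f_0\rangle=0$. This proves one direction of (a). From now on $\alpha>0$.

### 1. Stable functions

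To a complex function $U$ of finitely many spins we associate the polynomial

$$\sum_fU(f)\prod_{\mu:\,f_\mu=-1}\zeta_\mu .$$

We call $U$ *stable* if this polynomial has no zero in the open unit polydisc. The functions $1$, $\mathbf 1\{f_\mu=1\}$ and $e^{\alpha f_\mu f_\nu}$ are stable. We use two facts.

**(S1)** The pointwise product of stable functions is stable. This is the product form of Asano's contraction lemma [14, 15], and it implies the Lee–Yang theorem.

**(S2)** Write the polynomial of a stable function as $P_++\zeta_\mu P_-$, where $P_\pm$ do not contain $\zeta_\mu$. Then $|P_-|\le|P_+|$ on the closed polydisc. Indeed, in the open polydisc a violation would give a zero with $|\zeta_\mu|<1$, and the inequality extends by continuity.

Let $E_A$ be the product of $e^{\alpha f_\mu f_\nu}$ over the edges inside $A$. Let $\mathcal V$ be the complex vector space of functions of $f_A$ that vanish when $f_0=-1$. Let $\mathcal U\subset\mathcal V$ consist of those $U$ for which the polynomial of $UE_A$ has no zero in the *closed* unit polydisc. The set $\mathcal U$ is open in $\mathcal V$ and invariant under multiplication by nonzero scalars. Put

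$$U^*(f)=\overline{U(-f)},\qquad U_\theta=e^{i\theta\cdot f_A}\,\mathbf 1\{f_0=1\}.$$

Then $e^{i\theta\cdot f_A}=U_\theta+U_\theta^*$.

**Lemma 2.** (i) *$U_\theta\in\mathcal U$ for every real $\theta$.*

(ii) *If $U\in\mathcal U$, then $(U+U^*)E_A$ is stable.*

(iii) *If $U\in\mathcal U$, then $\langle U\rangle\ne0$.*

Part (i) is a standard strict form of the Lee–Yang theorem, and (ii) is the construction used in [15].

*Proof.* (i) Up to a constant factor, $\theta$ only rotates the variables $\zeta_\mu$. It thus suffices to show that a connected ferromagnet with one spin pinned to $+1$ has a nonzero partition function whenever all $|\zeta_\mu|\le1$.

We use induction on the number of sites, the case of one site being trivial. Delete the pinned site. Up to a positive factor, this multiplies the variable of each of its neighbors by $e^{-2\alpha}$. The sum factorizes over the remaining components, and each component now contains a site $\nu$ with $|\zeta_\nu|<1$. The factor of that component is $P_++\zeta_\nu P_-$. Here $P_+\ne0$ by induction and $|P_-|\le|P_+|$ by (S2), so the factor is nonzero.

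(ii) Let $P$ be the polynomial of $UE_A$, which does not contain $\zeta_0$. The polynomial of $(U+U^*)E_A$ is $P+\zeta_0P^\dagger$, where

$$P^\dagger(\zeta)=\overline{P(1/\bar\zeta)}\,\prod_{\mu\ne0}\zeta_\mu .$$

The ratio $P^\dagger/P$ is holomorphic near the closed polydisc and has modulus one on the torus. By the maximum principle its modulus is at most one. Hence $P+\zeta_0P^\dagger\ne0$ for $|\zeta_0|<1$.

(iii) Let $n(f)$ count the minus spins in $A$. By compactness there is $\rho>1$ such that $Ut^{n}E_A$ is stable for all $|t|<\rho$. Multiply it by the remaining Boltzmann factors of a large square with plus boundary condition. The product is stable by (S1).

Evaluate its polynomial with all variables equal to $\zeta\in(0,1)$, and divide by the partition function. This gives a polynomial in $t$ of degree at most $|A|$ with no zero in $|t|<\rho$. Letting $\zeta\to1$ and enlarging the square, we see that $\langle Ut^n\rangle$ is a limit of such polynomials. Its value at $t=0$ is $U(1,\dots,1)\,P(f_A\equiv1)\ne0$. By Hurwitz's theorem it does not vanish at $t=1$. ∎

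### 2. One window

Let $m>0$, and write $\langle\cdot\rangle^-$ for the minus state. Take a large square and merge its boundary into a single spin. For $U\in\mathcal U$, the product of $U$ and the Boltzmann weight is stable by (S1). Apply (S2) at the boundary spin, with all other variables equal to one. The plus and minus partition functions coincide, so in the infinite volume limit

$$|\langle U\rangle^-|\le|\langle U\rangle|,\qquad U\in\mathcal U. \tag{A1}$$

By Lemma 2(iii), the ratio $\langle U\rangle^-/\langle U\rangle$ is holomorphic on the open set $\mathcal U$. Suppose that equality holds in (A1) at some point. By the maximum principle, the ratio equals a constant $c$ of modulus one near that point. The linear functionals $\langle\cdot\rangle^-$ and $c\langle\cdot\rangle$ then agree on an open subset of $\mathcal V$, and hence on all of $\mathcal V$. Evaluating them at $\mathbf 1\{f_0=1\}$ gives $1-m=c(1+m)$, which is impossible.

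Thus (A1) is strict. By Lemma 2(i),

$$\chi_A(\theta)=\langle U_\theta\rangle+\overline{\langle U_\theta\rangle^-}\ne0 .$$

This completes the proof of (a).

### 3. Two windows

Let $0<\alpha\le\alpha_c$, so that the state is invariant under spin flip. For a function $V$ of $f_A$, let $V^x$ be its translate to $A+x$. Consider the complex bilinear form

$$C_x(U,V)=\langle UV^x\rangle-\langle U\rangle\langle V\rangle$$

on the finite-dimensional space of functions of $f_A$. Let $\epsilon_x$ be its size in any fixed norm. Then $\epsilon_x>0$ because $\langle f_0f_x\rangle>0$, and $\epsilon_x\to0$ as $|x|\to\infty$.

Suppose that (b) fails. Then there is a sequence $|x|\to\infty$ with zeros $\theta_x,\theta_x'\in[0,2\pi]^A$ of $\chi_A$ such that $C_x(e^{i\theta_x\cdot f},e^{i\theta'_x\cdot f})=0$. Along a subsequence, $\theta_x\to\theta$, $\theta'_x\to\theta'$ and $C_x/\epsilon_x\to B$. The limits $\theta,\theta'$ are zeros of $\chi_A$, and

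$$B\big(e^{i\theta\cdot f},e^{i\theta'\cdot f}\big)=0. \tag{A2}$$

The form $B$ is nonzero, and it vanishes if either argument is constant. Spin flip symmetry gives $\langle U^*\rangle=\overline{\langle U\rangle}$ and $B(U^*,V^*)=\overline{B(U,V)}$.

Define the real vector space

$$\mathcal R=\{F:\ F^*=-F,\ \langle F\rangle=0\}.$$

The form $B$ is real on $\mathcal R\times\mathcal R$. If $X$ has mean zero, then $X-X^*$ and $i(X+X^*)$ lie in $\mathcal R$. Hence the complex span of $\mathcal R$ contains all functions of mean zero, and $B$ does not vanish identically on $\mathcal R\times\mathcal R$.

For $F\in\mathcal R$ put $F_+=F\,\mathbf 1\{f_0=1\}$. Then $F=F_+-(F_+)^*$, so $\langle F_+\rangle$ is real. The cone

$$\mathcal O=\{F\in\mathcal R:\ F_+\in\mathcal U,\ \langle F_+\rangle>0\}$$

is open in $\mathcal R$. We claim that

$$B(F,F')>0\qquad\text{for all }F,F'\in\mathcal O. \tag{A3}$$

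We first prove the weak inequality. Rescale so that $U=F_+$ and $V=F'_+$ have mean one. When $A$ and $A+x$ are disjoint, Lemma 2(ii) and (S1) show that $U\,(V+V^*)^x$ times the Boltzmann weight of a large square with plus boundary condition is stable. Apply (S2) at the site $x$, with all other variables equal to one, and pass to infinite volume. We obtain $|\langle U(V^*)^x\rangle|\le|\langle UV^x\rangle|$, that is,

$$|1+C_x(U,V^*)|\le|1+C_x(U,V)| .$$

Square both sides, subtract, divide by $\epsilon_x$, and take the limit. This gives $\operatorname{Re}B(U,F')\ge0$. Since $F'^*=-F'$,

$$B(F,F')=B(U,F')+B(U^*,F'^*)=2\operatorname{Re}B(U,F')\ge0 .$$

Now suppose that $B(F,F')=0$ for some $F,F'\in\mathcal O$. The linear functionals $B(\cdot,F')$ and $B(F,\cdot)$ then have local minima on $\mathcal R$, so they vanish. For any $X,X'\in\mathcal R$ and small $t>0$, it follows that

$$0\le B(F+tX,\,F'\pm tX')=\pm t^2B(X,X').$$

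Thus $B$ vanishes on $\mathcal R\times\mathcal R$, a contradiction. This proves (A3).

Finally, $F=ie^{i\theta\cdot f}$ belongs to $\mathcal R$, because $\chi_A(\theta)=0$. By Lemma 2(i) and (iii), $F_+=iU_\theta$ belongs to $\mathcal U$ and has nonzero mean. Hence $F$ or $-F$ belongs to $\mathcal O$. The same holds for $\theta'$. Now (A3) contradicts (A2), which proves (b). ∎

## Appendix B: Contour sums

We prove (12). Here $\lambda=e^{-2\alpha}\le e^{-2}$.

Let $C$ be finite and connected. Each component of $\mathbb Z^2\setminus C$ has a connected complement, so its edge boundary is dual to a self-avoiding polygon. Thus $\partial C$ is the edge-disjoint union of one outer polygon and the polygons around the holes of $C$. These polygons determine $C$.

A polygon has even length $n\ge4$ and encloses at most $n^2/16$ sites. At most $(n/2)3^{n-1}$ polygons of length $n$ surround a given site. Define

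$$\Sigma(u)=\sum_{n\ge4,\ n\text{ even}}\frac n6\,u^n=\frac{u^4(2-u^2)}{3(1-u^2)^2}.$$

Since $3\lambda<0.407$, the sum of $\lambda^{|\gamma|}$ over the polygons $\gamma$ surrounding a given site is at most $\Sigma(3\lambda)\le72\lambda^4$.

Put $n_0=\lambda^{-4}/10=e^{8\alpha}/10$, so that $n_0>298$. Let $\mathcal C$ consist of the finite connected sets that contain the origin and whose outer polygon has length at most $n_0$. For a given outer polygon of length $n\le n_0$, the total weight of all choices of holes is at most

$$\prod_\gamma\big(1+\lambda^{|\gamma|}\big)\le\exp\Big[\frac{n^2}{16}\cdot72\lambda^4\Big]\le e^{0.45n},$$

where $\gamma$ runs over the polygons that surround an enclosed site. Since $3\lambda e^{0.45}<0.64$,

$$\sum_{C\in\mathcal C}\lambda^{|\partial C|}\le\Sigma(0.64)<0.26 .$$

This is the first inequality of (12).

For the second, take a finite square with plus boundary condition. Flipping the interior of a polygon $\gamma$ shows that all edges dual to $\gamma$ join unequal spins with probability at most $\lambda^{|\gamma|}$. On the event defining $p$, this happens for some polygon around the origin of length greater than $n_0$. That event depends on finitely many spins, so the resulting bound passes to the plus state. Using $3\lambda\le e^{-0.9}$, we obtain

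$$4p\le4\sum_{n>n_0}\frac n6(3\lambda)^n\le e^{-n_0/2}\sum_{n>298}n\,e^{-0.4n}\le e^{-n_0/2}=\exp(-e^{8\alpha}/20).\qquad∎$$
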